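# Random drifts and dimension-free variance reduction for sums of lognormals

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Let $S$ be a positive combination of correlated lognormal variables whose logarithms have variance at most $\sigma^2$. To $S$ and a level $K$ we attach an explicit killed random walk. We prove that if $q$ is its probability of success, then $\mathbb P(S\ge K)$ equals $q/\sqrt{\log(e/q)}$ up to a factor depending only on $\sigma$. The number of terms, the weights, the correlations and the level are arbitrary. As a consequence, every nonnegative, nondecreasing, square integrable payoff of $S$ admits a Girsanov drift, drawn at random before the path, which lowers the relative second moment from $R$ to $O_\sigma(\sqrt{\log(eR)})$. Among random drifts this order is optimal for every digital option. For general covariances we prove existence and make no claim on running time. For tree-structured covariances, which include Asian options, we obtain polynomial-time estimators for out-of-the-money calls and digitals.

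## 1 Introduction

Importance sampling for option pricing has two extremes. A feedback drift can remove all the variance, but it is built from the unknown price (Newton [18]). A deterministic drift is far simpler [8]. Arouna [1] showed how to learn the best one by a Robbins-Monro algorithm, and [14, 16] refined the learning step. These works do not say how much variance is left. With several assets, almost all of it may be left (Proposition 2.1).

We ask whether a drift chosen *before* the path can be efficient for basket and Asian calls, uniformly in the dimension. The answer is yes, if the drift is random and the total variance of each asset is bounded. Behind this lies a two-sided estimate for the right tail of a sum of lognormals.

Mixtures of shifts are a classical remedy for the failure of a single shift [20, 9], and feedback is another [6]. For lognormal sums, the tail formulas and efficiency theorems known to us concern a fixed model and a level tending to infinity [3, 2, 12, 17, 4]. Botev, Salomone and MacKinlay [4] show that such guarantees can be misleading at finite levels. The non-asymptotic bounds of [21] assume a single dominating point. Eldan [7] approximates general measures by mixtures of tilts, with an error governed by a gradient complexity. We know of no earlier estimate that is exact up to a constant factor uniformly in the dimension, the correlations and the level.

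Our construction expands a moment of $S$ and stops each term at its own order. Restricted moment expansions were used for upper tails in random graphs by Harel, Mousset and Samotij [13]. The upper bound on the tail follows from an inequality of Gozlan, Madiman, Roberto and Samson [11], also found by van Handel. The main work is the matching lower bound, which uses an extrapolation of Poisson counts in the spirit of Good and Toulmin [10].

Section 2 fixes the setting and Section 3 defines the walk. Section 4 contains the main theorems, together with a version of Kahane's comparison inequality for tail probabilities. Section 5 treats tree-structured covariances. Some moment computations are left to the appendix.

## 2 Mathematical Context

### 2.1 Financial background

Let $Z$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$. We write $\gamma_\mu$ for the law of $Z+\mu$, $\mathbb E_\mu$ for integration against it, and $e_\mu(z)=\exp(\mu\cdot z-|\mu|^2/2)$ for its density with respect to $\gamma$. The standard normal tail is $\overline\Phi$.

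Fix weights $w_1,\dots,w_n>0$ and nonzero vectors $a_1,\dots,a_n\in\mathbb R^d$ with $|a_i|\le\sigma$. Put

$$x_i(z)=w_ie_{a_i}(z),\qquad S(z)=\sum_i x_i(z),\qquad r_{ij}=a_i\cdot a_j. \tag{1}$$

In a multi-asset Black-Scholes model, every basket, discrete arithmetic average or Asian basket with positive weights has this form, once riskless terms are moved into the strike. One may take for $\sigma^2$ the largest squared volatility times the maturity. The covariances $r_{ij}$ may have any sign. The forward price under the drift $\mu$ is

$$m(\mu)=\mathbb E_\mu S=\sum_i w_ie^{a_i\cdot\mu}. \tag{2}$$

The function $S$ is convex, analytic and nonconstant. Hence $S(Z)$ has no atoms and $\{\nabla S=0\}$ is a null set. We write $p(K)=\mathbb P(S(Z)\ge K)$.

**Convention.** A *constant* is a positive number that depends only on $\sigma$ and lies between $e^{-\alpha(1+\sigma^2)}$ and $e^{\alpha(1+\sigma^2)}$ for some numerical $\alpha$. The letters $c,C$ denote constants that may change from line to line.

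### 2.2 Importance sampling

We want $V=\mathbb E\,G(Z)$ for a payoff $G\ge0$. A *random drift* is a probability law $\nu$ on $\mathbb R^d$. We draw $\mu\sim\nu$ independently of $Z$ and set $X=Z+\mu$. The density of $X$ with respect to $\gamma$ is $L_\nu=\int e_\mu\,\nu(d\mu)$. The estimator $G(X)/L_\nu(X)$ is unbiased, with second moment

$$H(\nu)=\mathbb E\big[G^2(Z)/L_\nu(Z)\big]. \tag{3}$$

The algorithm of [1] minimizes $H$ over Dirac masses. The following instance of the phenomenon described in [9] shows what this restriction can cost.

**Proposition 2.1.** *Take $n\ge2$ independent assets with equal weights and $|a_i|=\sigma$. Let $G=\mathbf 1_{\{S\ge K\}}$ and $p=p(K)$. As $K\to\infty$,*

$$\inf_\mu H(\delta_\mu)/p^2\ \ge\ p^{-\frac{2n-2}{2n-1}+o(1)}.$$

**Proof** We may take $d=n$ and $a_i\cdot z=\sigma z_i$. Define $b$ by $w_1e^{\sigma b-\sigma^2/2}=K$. The event $\{S\ge K\}$ contains $\{z_1\ge b\}$ and is contained in $\{\max_i z_i\ge b-\sigma^{-1}\log n\}$. So $p=e^{-b^2/2+o(b^2)}$.

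The function $H(\delta_\mu)=e^{|\mu|^2}\gamma_{-\mu}(S\ge K)$ is convex and symmetric, so we may take $\mu=(\theta,\dots,\theta)$. Then $H\ge e^{n\theta^2}\overline\Phi(b+\theta)$. The minimum of $n\theta^2-(b+\theta)^2/2$ is $-nb^2/(2n-1)$, which gives the result. $\Box$

For crude Monte Carlo the ratio is $p^{-1}$. Thus for large $n$ the best deterministic drift hardly improves the exponent.

## 3 A killed random walk

### 3.1 General framework

Fix a level $K>0$. A *word* is a finite sequence $I=(i_1,\dots,i_k)$ of letters in $\{1,\dots,n\}$, of length $|I|=k\ge0$. Define

$$\mu_I=\sum_{l}a_{i_l},\qquad M_I(z)=K^{-k}\prod_l x_{i_l}(z),\qquad q_I=K^{-k}\Big(\prod_l w_{i_l}\Big)\exp\Big(\sum_{l<l'}r_{i_li_{l'}}\Big). \tag{4}$$

Expanding $|\mu_I|^2$ gives

$$M_I=q_I\,e_{\mu_I},\qquad q_{Ii}=q_I\,w_ie^{a_i\cdot\mu_I}/K. \tag{5}$$

Given $z$, draw independent letters with probabilities $x_i(z)/S(z)$. The sequence begins with $I$ with probability

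$$\pi_z(I)=M_I(z)\,(K/S(z))^{|I|}.$$

A set $\mathcal T$ of words is a *stopping set* if none of its words is a proper prefix of another, and $\sum_{I\in\mathcal T}\pi_z(I)=1$ whenever $\nabla S(z)\ne0$. We put

$$L_{\mathcal T}=\sum_{I\in\mathcal T}M_I,\qquad q_{\mathcal T}=\sum_{I\in\mathcal T}q_I=\mathbb E\,L_{\mathcal T}(Z).$$

For $D\subset\mathbb R^d$, let $\mathcal T(D)$ be the set of words $I$ with $\mu_I\in D$ and $\mu_J\notin D$ for every proper prefix $J$ of $I$.

**Lemma 1.** *1) For a stopping set $\mathcal T$, we have $L_{\mathcal T}\le1$ on $\{S\le K\}$ and $L_{\mathcal T}\ge1$ on $\{S\ge K,\ \nabla S\neq0\}$. For every measurable $h\ge0$,*

$$\mathbb E\,h(Z)=\sum_{I\in\mathcal T}q_I\,\mathbb E_{\mu_I}\big[h\,(K/S)^{|I|}\big]. \tag{6}$$

*2) If $D\supset\{m\ge K\}$, then $\mathcal T(D)$ is a stopping set.*

**Proof** The inequalities follow from $L_{\mathcal T}(z)=\sum_I\pi_z(I)(S(z)/K)^{|I|}$. For (6), multiply $h(z)$ by $\sum_I\pi_z(I)=1$, integrate and use (5).

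For part 2, the average of the vectors $a_i$ along the random sequence tends almost surely to $v=\nabla S(z)/S(z)\neq0$. Since $v$ is a convex combination of the $a_i$, some $a_i\cdot v$ is positive. So $m$ tends to infinity along the sequence, which must enter $D$. $\Box$

### 3.2 Application to variance reduction

A stopping set with $q_{\mathcal T}<\infty$ defines a random drift. Choose $I\in\mathcal T$ with probability $q_I/q_{\mathcal T}$ and put $X=Z+\mu_I$. By (5), $X$ has density $L_{\mathcal T}/q_{\mathcal T}$. This density need not be evaluated, since by (6)

$$q_{\mathcal T}\,\mathbf 1_{\{S(X)\ge K\}}\,(K/S(X))^{|I|} \tag{7}$$

is an unbiased estimator of $p(K)$ with values in $[0,q_{\mathcal T}]$. We therefore want $q_{\mathcal T}$ to be small.

By (5), replacing a word $I$ by its $n$ one-letter extensions multiplies its weight by $m(\mu_I)/K$. This is profitable when $m(\mu_I)<K$, which suggests the following walk.

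**The walk.** Start from $\mu=0$.

- If $m(\mu)\ge K$, stop: the walk *succeeds*.
- Otherwise move to $\mu+a_i$ with probability $w_ie^{a_i\cdot\mu}/K$, for $i=1,\dots,n$. With the remaining probability $1-m(\mu)/K$, the walk is killed.

Let $q(K)\in(0,1]$ be the probability of success. By (5), $q(K)=q_{\mathcal T_K}$, where $\mathcal T_K=\mathcal T(\{m\ge K\})$. The associated random drift is the final position of the walk, conditioned on success.

*Remark 3.1.* Given survival, the mean step is $\nabla\log m(\mu)$. The walk is thus a stochastic gradient ascent, with constant gain, on the logarithm of the forward price.

*Remark 3.2.* The set of all words of length $k$ gives the moment bound $\mathbb ES^k/K^k$, which is not sufficient. Take $n$ independent assets with $w_i=1/n$, $|a_i|=\sigma$ and $K=2$. Since $\mathbb ES^k\ge\max(1,n^{-k}e^{\sigma^2k(k-1)/2})$, every moment bound exceeds a fixed negative power of $n$. Yet $p(2)$ decays faster than every power of $n$.

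## 4 Tail estimate and optimal variance

We use four published facts.

- Gaussian concentration [5]: if $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2\ell^2/2}$ for all real $t$.
- The Poincaré inequality [5]: $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$.
- Prékopa's theorem [19]: if $f$ is convex, then $t\mapsto\gamma_\mu(f\le t)$ is log-concave.
- [11, Theorem 1.4]: if $f:\mathbb R^d\to\mathbb R$ is convex and $\int e^fd\gamma=1$, then $\gamma(f\ge u)\le\overline\Phi(\sqrt{2u})$ for $u\ge0$.

Define the increasing function

$$\psi(t)=\frac{t}{\sqrt{\log(e/t)}},\qquad 0<t\le1.$$

For any random drift, $\log L_\nu$ is finite and convex. Moreover $\overline\Phi(\sqrt{2u})\le e^{-u}\min(\frac12,(4\pi u)^{-1/2})\le\psi(e^{-u})$. The last fact therefore gives

$$\gamma(L_\nu\ge1/t)\le\psi(t),\qquad 0<t\le1. \tag{8}$$

We measure the local fluctuations of $S$ by three quantities:

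$$s(\mu)^2=\operatorname{Var}_\mu S,\qquad \rho^2=|\nabla S|^2+\|\nabla^2S\|_{HS}^2=\sum_{i,j}x_ix_j(r_{ij}+r_{ij}^2),\qquad \Gamma=\sum_{i,j}x_ix_j(1-e^{-r_{ij}}).$$

Here $\rho>0$ and $\Gamma$ are functions of $z$. The next lemma is proved in the appendix.

**Lemma 2.** *The function $\log\rho$ is $(\sigma+\frac12)$-Lipschitz, and $|\Gamma|\le e^{\sigma^2}\rho^2$. There are constants $C$ and $c_0\le1$ such that for every $\mu$, with $s=s(\mu)$,*

$$\mathbb E_\mu\rho^4\le Cs^4,\qquad \mathbb E_\mu\rho^{-2}\le Cs^{-2},\qquad \gamma_\mu(\Gamma\ge s^2/2)\ge c_0,\qquad\gamma_\mu(S\ge m(\mu))\ge c_0.$$

The following lemma is the central step. Let $K=1$. Given $z$, let letters arrive under $\mathbb P_z$ as a Poisson process, the letter $i$ having rate $x_i(z)$. Let $N_u$ be the word received by time $u$, and let $\tau=\inf\{u:m(\mu_{N_u})\ge1\}$.

**Lemma 3.** *Let $K=1$ and let $\kappa<1$ be a constant. Put*

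$$A=\{z:\ \Gamma(z)\ge\kappa\rho(z)^2,\ \ 1-\rho(z)/\kappa\le S(z)\le1\},$$
$$B_T=\{z\in A:\ \mathbb P_z(\tau>T/\rho(z))\ge\tfrac12\}.$$

*There are constants $c,C$ such that $\gamma(B_T)\le e^{-cT^2}$ for all $T\ge C$.*

**Proof** *Step 1: an exponential inequality.* Set $\eta=\kappa e^{-2\sigma^2}/2$, $\beta=1+\eta$ and

$$g_{ij}=\log\big(1+\eta(1-e^{-r_{ij}})\big).$$

The number $y=\eta(1-e^{-r_{ij}})$ satisfies $|y|\le\frac12$ and $|y|\le\eta e^{\sigma^2}|r_{ij}|$. Since $|\log(1+y)-y|\le y^2$, we get

$$|g_{ij}|\le|r_{ij}|,\qquad|g_{ij}-\eta r_{ij}|\le r_{ij}^2,\qquad \sum_{i,j}x_ix_jg_{ij}\ge\eta\Gamma-\eta^2e^{2\sigma^2}\rho^2. \tag{9}$$

For a word $J=(j_1,\dots,j_k)$ define

$$\tilde x_i(J)=w_i\prod_l\big(1+\beta(e^{r_{ij_l}}-1)\big)=w_i\prod_le^{r_{ij_l}+g_{ij_l}},$$
$$\tilde m(J)=\sum_i\tilde x_i(J),\qquad W(J)=\sum_{l<l'}g_{j_lj_{l'}}.$$

Consider the birth process that starts from the empty word and appends $i$ to the current word $J$ at rate $\tilde x_i(J)$. Fix $t>0$. Take as reference the counting measure on words times the Lebesgue measure on ordered jump times. A trajectory $(J_u)_{u\le t}$ then has density

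$$q_{J_t}\exp\Big(W(J_t)-\int_0^t\tilde m(J_u)\,du\Big).$$

Its total mass is the probability of no explosion by time $t$, hence at most $1$. The Poisson process with rates $x_i(z)$ has density $M_{J_t}(z)e^{-tS(z)}$, and $q_J=\int M_J\,d\gamma$. Therefore

$$\int\Psi_t\,d\gamma\le1,\qquad\text{where}\quad\Psi_t(z)=\mathbb E_z\exp\Big(W(J_t)+tS(z)-\int_0^t\tilde m(J_u)\,du\Big). \tag{10}$$

Here $\mathbb E_z$ is the expectation under $\mathbb P_z$, and $(J_u)$ is now a Poisson process with rates $x_i(z)$.

*Step 2: a lower bound on $\Psi_t$.* Let $T\ge1$ and $z\in B_T$, and suppose that $T/4\le t\rho(z)\le T/2$. The event $E=\{\tau>2t\}$ depends only on $N$ and has probability at least $\frac12$.

We build $J$ from $N$. Keep each letter of $N$ independently with probability $1/\beta$, and let $J_u$ be the word of kept letters in $N_{\beta u}$. This is a Poisson process with rates $x_i(z)$. Averaging over the thinning gives

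$$\mathbb E_z[\tilde m(J_u)\mid N]=\sum_iw_i\prod_{j\in N_{\beta u}}\Big(1-\frac1\beta+\frac{1+\beta(e^{r_{ij}}-1)}\beta\Big)=m(\mu_{N_{\beta u}}).$$

On $E$ the right side is less than $1$ for all $u\le t$, because $\beta\le2$. Write $W=W(J_t)$. By Cauchy-Schwarz, $\mathbb E_z[W\mid E]\ge\mathbb E_zW-(2\operatorname{Var}_zW)^{1/2}$. Jensen's inequality conditionally on $E$ now yields

$$\Psi_t(z)\ge\tfrac12\exp\Big(\mathbb E_zW-(2\operatorname{Var}_zW)^{1/2}-t(1-S(z))\Big). \tag{11}$$

Since $z\in A$, we have $t(1-S(z))\le T/(2\kappa)$. By (9),

$$\mathbb E_zW=\frac{t^2}2\sum_{i,j}x_ix_jg_{ij}\ge\frac{\eta\kappa}4\,t^2\rho^2\ge\frac{\eta\kappa}{64}\,T^2.$$

The variance of a sum over pairs of Poisson points is

$$\operatorname{Var}_zW=t^3\sum_ix_i\Big(\sum_jx_jg_{ij}\Big)^2+\frac{t^2}2\sum_{i,j}x_ix_jg_{ij}^2.$$

By (9), the second term is at most $t^2\rho^2/2$, and $|\sum_jx_jg_{ij}|\le|a_i\cdot\nabla S|+a_i^T\nabla^2S\,a_i$. As $\nabla^2S=\sum_ix_ia_ia_i^T$,

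$$\sum_ix_i(a_i\cdot\nabla S)^2=\nabla S^T\,\nabla^2S\,\nabla S\le\rho^3,\qquad\sum_ix_i(a_i^T\nabla^2S\,a_i)^2\le\sigma^2\rho\,\|\nabla^2S\|_{HS}^2\le\sigma^2\rho^3.$$

Thus $\operatorname{Var}_zW\le CT^3$, and (11) gives $\Psi_t(z)\ge e^{cT^2}$ for $T\ge C$. By (10), for every $t>0$,

$$\gamma\big(B_T\cap\{T/4\le t\rho\le T/2\}\big)\le e^{-cT^2}.$$

*Step 3: summing over scales.* By Lemma 2 and concentration, $\log\rho$ lies within $T$ of its mean outside a set of measure at most $2\exp(-T^2/(2(\sigma+\frac12)^2))$. The remaining points are covered by at most $5T$ sets $\{T/4\le t\rho\le T/2\}$ with $t$ a power of $2$. A union bound finishes the proof. $\Box$

We can now state the main results. Both hold for every sum of the form (1).

**Theorem 1.** *There is a constant $C$, depending only on $\sigma$, such that for all $K>0$*

$$\frac1C\,\frac{q(K)}{\sqrt{\log(e/q(K))}}\ \le\ \mathbb P(S(Z)\ge K)\ \le\ \frac{q(K)}{\sqrt{\log(e/q(K))}}.$$

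**Theorem 2.** *(1) Let $G=f(S)$, with $f$ nonnegative and nondecreasing and $0<\mathbb EG^2(Z)<\infty$. Put $R=\mathbb EG^2(Z)/V^2$. There is a random drift $\nu$ such that*

$$G/L_\nu\le C\,V\sqrt{\log(eR)}\quad a.e.,\qquad\text{and hence}\qquad H(\nu)\le C\,V^2\sqrt{\log(eR)},$$

*where $C$ depends only on $\sigma$.*

*(2) If $G=\mathbf 1_{\{S\ge K\}}$, so that $R=1/p(K)$, then every random drift satisfies*

$$H(\nu)\ge\tfrac18V^2\sqrt{\log(eR)}.$$

*Remark 4.1.* By our convention, $C\le e^{\alpha(1+\sigma^2)}$ with $\alpha$ numerical. This form is necessary in Theorem 1. For one asset with $|a_1|=\sigma$ and $K=w_1$, we have $q=1$ and $p=\overline\Phi(\sigma/2)\le e^{-\sigma^2/8}$.

*Remark 4.2.* The estimator of Theorem 2 is bounded. By Bernstein's inequality, $C\varepsilon^{-2}\sqrt{\log(eR)}\,\log(2/\zeta)$ samples give relative error $\varepsilon\le1$ with probability at least $1-\zeta$.

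**Proof of Theorem 1.** Dividing the weights by $K$, we assume $K=1$ and write $p,q$ for $p(1),q(1)$. By Lemma 1, $L_{\mathcal T_1}/q\ge1/q$ almost everywhere on $\{S\ge1\}$. So (8) gives $p\le\psi(q)$.

For the lower bound we stop the walk slightly earlier. Put $\delta=e^{-\sigma^2}c_0^2/16$. We may assume $p<\delta$, since $\psi\le1$. Let

$$D=\{\mu:\gamma_\mu(S\ge1)\ge\delta\},\qquad\mathcal T=\mathcal T(D),\qquad Q=q_{\mathcal T},\qquad\Lambda=\log(e/Q).$$

Lemma 2 shows that $D\supset\{m\ge1\}$. Hence $\mathcal T$ is a stopping set, and $Q$ is the probability that the killed walk visits $D$. In particular $q\le Q\le1$. It suffices to prove $p\ge cQ/\sqrt\Lambda$.

*Step 1: estimates at a stopped drift.* Fix $I\in\mathcal T$ and write $\mu=\mu_I$, $s_I=s(\mu)$. The word $I$ is not empty, because $p<\delta$. So $\mu=\mu'+a_i$ with $\mu'\notin D$, and Cauchy-Schwarz gives

$$\delta\le\gamma_\mu(S\ge1)\le e^{\sigma^2/2}\gamma_{\mu'}(S\ge1)^{1/2}\le c_0/4. \tag{12}$$

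Both $\{S\ge1\}$ and $\{S<1\}$ thus have probability at least $\delta$. Chebyshev's inequality gives $|m(\mu)-1|\le s_I/\sqrt\delta$.

Let $F(t)=\gamma_\mu(S\le t)$. Then $\frac12\le F(1)\le1-\delta$, and Chebyshev's inequality gives $F(1+C_1s_I)\ge1-\delta/2$ for a constant $C_1$. By concavity of $\log F$, for $0<h\le C_1s_I$,

$$F(1+h)-F(1)\ge F(1)\log\frac{F(1+h)}{F(1)}\ge\frac{\delta h}{4C_1s_I}.$$

Consequently

$$\gamma_\mu(1\le S\le1+h)\ge c\min(1,h/s_I)\qquad\text{for all }h>0. \tag{13}$$

Next, choose a constant $C_2$ such that $\{\rho>C_2s_I\}$ and $\{S<1-C_2s_I\}$ each have $\gamma_\mu$-probability at most $c_0/4$. Lemma 2 and Chebyshev's inequality allow this. By Lemma 2 and (12), with probability at least $c_0/4$ we have

$$\Gamma\ge s_I^2/2,\qquad\rho\le C_2s_I,\qquad1-C_2s_I\le S\le1.$$

On this event we also have $s_I^2\le2e^{\sigma^2}\rho^2$. So there is a constant $\kappa<1$ for which the set $A$ of Lemma 3 satisfies

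$$\gamma_{\mu_I}(A)\ge c_0/4\qquad\text{for all }I\in\mathcal T. \tag{14}$$

*Step 2: many words are short.* Consider the probability measure on pairs $(I,z)$ given by

$$\mathbb P^*(I,dz)=\frac{q_I}Q\,\gamma_{\mu_I}(dz)=\frac{M_I(z)}Q\,\gamma(dz),\qquad I\in\mathcal T.$$

The marginal density of $z$ is $L_{\mathcal T}/Q$, which is at most $1/Q$ on $A$ by Lemma 1. Take $T=C_3\sqrt\Lambda$ with a large enough constant $C_3$. Lemma 3 gives $\mathbb P^*(z\in B_T)\le e^{-cT^2}/Q\le c_0/8$. With (14), we obtain

$$\mathbb P^*(z\in A\setminus B_T)\ge c_0/8.$$

Fix $z\in A\setminus B_T$ with $\nabla S(z)\ne0$. With probability more than $\frac12$, the process $\mu_{N_u}$ enters $\{m\ge1\}\subset D$ by time $T/\rho(z)$. The number of letters received by then has mean at most $T/\rho(z)$, so it exceeds $4T/\rho(z)$ with probability at most $\frac14$. The successive letters are independent with law $x_i(z)/S(z)$. Hence

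$$\sum_{I\in\mathcal T,\ |I|\le4T/\rho(z)}\pi_z(I)\ge\tfrac14.$$

Under $\mathbb P^*$, the law of $I$ given $z$ is proportional to $\pi_z(I)S(z)^{|I|}$. Since $S(z)\le1$, the extra factor is nonincreasing in $|I|$, and can only raise the probability of $\{|I|\le4T/\rho(z)\}$. It follows that

$$\mathbb P^*\big(|I|\rho(z)\le4T\big)\ge c_0/32.$$

Lemma 2 gives $\mathbb E^*[s_I^2/\rho(z)^2]\le C$. So $\mathbb P^*(s_I>C_4\rho(z))\le c_0/64$ for a constant $C_4$. We conclude that

$$\mathbb P^*\big(|I|s_I\le C\sqrt\Lambda\big)\ge c_0/64. \tag{15}$$

*Step 3: conclusion.* On $\{1\le S\le1+1/|I|\}$ we have $S^{-|I|}\ge1/e$. By (6), (13) and (15),

$$p=\sum_{I\in\mathcal T}q_I\,\mathbb E_{\mu_I}\big[\mathbf 1_{\{S\ge1\}}S^{-|I|}\big]\ge c\,Q\;\mathbb E^*\min\Big(1,\frac1{|I|s_I}\Big)\ge\frac{c\,Q}{\sqrt\Lambda}.\qquad\Box$$

**Proof of Theorem 2.** (1) Since $S(Z)$ has no atoms, we may take $f$ right-continuous. Write $f(x)=\int_{[0,\infty)}\mathbf 1_{\{K\le x\}}\,df(K)$, where $df$ has the atom $f(0+)$ at $0$. Set $L_{\mathcal T_0}=1$ and $q(0)=1$. Define

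$$L=\int L_{\mathcal T_K}\,df(K),\qquad U=\int q(K)\,df(K)=\mathbb E\,L(Z).$$

By Lemma 1, $L\ge G$ outside $\{\nabla S=0\}$. If $U<\infty$, then $L/U=L_\nu$ for a random drift $\nu$, and $G/L_\nu\le U$ almost everywhere. It remains to bound $U$.

Theorem 1 gives $p(K)\le q(K)$, and then $q(K)\le Cp(K)\sqrt{\log(e/p(K))}$. The measure $p(K)\,df(K)/V$ is a probability. Two applications of Jensen's inequality give

$$U\le CV\Big(1+4\log\frac{\int p(K)^{3/4}df(K)}V\Big)^{1/2}.$$

The map $u\mapsto\inf\{K:f(K)>u\}$ sends Lebesgue measure on $[0,\sup f)$ to $df$. Together with Markov's inequality, this yields

$$\int p^{3/4}df=\int_0^\infty\mathbb P(G>u)^{3/4}du\le\int_0^\infty\min\Big(\frac Vu,\frac{RV^2}{u^2}\Big)^{3/4}du=6VR^{1/4}.$$

Therefore

$$\int q(K)\,df(K)\le CV\sqrt{\log(eR)}. \tag{16}$$

(2) Put $p=p(K)$, $\lambda=\log(e/p)$ and $t=p\sqrt\lambda/4\le1$. Then $\log(e/t)\ge\lambda-\frac12\log\lambda\ge\lambda/2$, so $\psi(t)\le p/2$. By (8), $L_\nu<1/t$ on a part of $\{S\ge K\}$ of measure at least $p/2$. Hence $H(\nu)\ge pt/2=p^2\sqrt\lambda/8$. $\Box$

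Kahane's inequality [15] says that raising the covariances raises the expectation of every convex function of $S$. Theorem 1 gives a counterpart for tail probabilities, with no change in the level.

**Corollary 4.1.** *Let $S$ and $S'$ be two sums of the form (1) with the same weights. Suppose that $r_{ij}\le r'_{ij}$ for all $i,j$ and that $r'_{ii}\le\sigma^2$ for all $i$. Then*

$$\mathbb P(S\ge K)\le C\,\mathbb P(S'\ge K)\qquad\text{for all }K>0.$$

**Proof** Let $\mathcal T'$ be the set of successful words for $S'$. It is also a stopping set for $S$. Indeed, if $\nabla S(z)\ne0$, then $|\sum_ix_i(z)a_i'|^2\ge|\sum_ix_i(z)a_i|^2>0$, and the proof of Lemma 1 applies. By (4), $q_I\le q'_I$ for every word, so $q_{\mathcal T'}\le q'(K)$. Lemma 1, (8) and Theorem 1 give

$$\mathbb P(S\ge K)\le\psi(q_{\mathcal T'})\le\psi(q'(K))\le C\,\mathbb P(S'\ge K).\qquad\Box$$

## 5 Examples: Asian options and tree-structured baskets

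Using (7) requires computing $q_{\mathcal T}$ and sampling $I$. Running the walk until it succeeds would take $1/q(K)$ attempts on average. For a class of standard products, both tasks can instead be done by dynamic programming.

We call the covariance *tree-structured* if the assets are the leaves of a given rooted binary tree whose vertices carry numbers $t_v\ge0$, and $r_{ij}$ is the sum of $t_v$ over the common ancestors of $i$ and $j$. Each vertex counts as its own ancestor. Examples are:

- Asian options with arbitrary dates $T_i$ and positive weights, where $r_{ij}$ is proportional to $\min(T_i,T_j)$;
- baskets and Asian baskets of independent assets;
- baskets with a common volatility and a common nonnegative correlation.

Put $\sigma_0=\min_i|a_i|$ and $w_0=\min_iw_i$. We count real arithmetic operations, comparisons, elementary functions, rounding, and uniform or Gaussian draws at unit cost.

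**Theorem 3.** *Suppose that the covariance is tree-structured and that $K>\mathbb ES(Z)$. Let $G$ be $\mathbf 1_{\{S\ge K\}}$ or $(S-K)_+$. There is an unbiased estimator of $V$, based on a random drift, with values in $[0,CV\sqrt{\log(eR)}]$. Its set-up and each sample take time polynomial in $n$, $1+\sigma$, $1/\sigma_0$ and $\log(2K/w_0)$.*

**Proof** *The digital option.* For $y\ge K$ put $k(y)=n\lceil\sigma_0^{-2}\log(2y/w_0)\rceil$, and let $k=k(K)$. Since $r_{ij}\ge0$, adding letters never decreases $m$. A word of length $k(y)$ repeats some letter at least $k(y)/n$ times, so it has $m(\mu_I)\ge2y$.

Let $k_v$ be the number of letters of $I$ that lie below $v$. Then

$$q_I=K^{-|I|}\prod_iw_i^{k_i}\prod_ve^{t_vk_v(k_v-1)/2}. \tag{17}$$

Also, $m(\mu_I)$ is the value at the root of the recursion

$$m_i=w_ie^{t_ik_i}\ \text{ at a leaf},\qquad m_v=e^{t_vk_v}(m_{v'}+m_{v''})\ \text{ at a vertex with children }v',v''.$$

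Run this recursion, rounding down at each vertex to an integer power of $e^{1/(2nk)}$. Call the result $\hat m(I)$. It is a nondecreasing function of the letter counts, and

$$e^{-1/(2k)}m(\mu_I)\le\hat m(I)\le m(\mu_I).$$

Let $\hat{\mathcal T}$ be the set of words at which $\hat m$ first reaches $K$. Every sequence reaches it within $k$ letters, so it is a stopping set. Each of its words has a prefix in $\mathcal T_K$, and all its proper prefixes satisfy $m/K\le e^{1/(2k)}$. By (5), $q_{\hat{\mathcal T}}\le e^{1/2}q(K)$. Theorem 1 then shows that (7) has the required bound.

A word belongs to $\hat{\mathcal T}$ exactly when $\hat m\ge K$ with its last letter and $\hat m<K$ without it. Group the words by their last letter and by the counts $k_i'$ of the other letters. Each group contains $(|I|-1)!/\prod_ik_i'!$ words with the same $q_I$ and $\mu_I$.

Define the state at $v$ to consist of:

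- the number $k_v\le k$;
- whether the last letter lies below $v$;
- the two rounded values at $v$, with and without the last letter.

The rounded values lie between $w_0/2$ and $Ke^{\sigma^2k}$, so there are polynomially many states. The state at $v$ is determined by the states of its children. By (17), the weight of a group is a product of factors attached to the vertices, with $(|I|-1)!\,K^{-|I|}$ attached to the root. An upward pass therefore computes $q_{\hat{\mathcal T}}$, and a downward pass samples a group with the correct probability. This supplies $\mu_I$ and $|I|$.

*The call.* Let $K\le y\le K(1+1/k)$. The words of $\mathcal T_y$ have length at most $k$ and extend those of $\mathcal T_K$. With the weights (4) of level $K$, branching after $m$ has reached $K$ cannot lower the total weight. Hence

$$q(y)\ge(K/y)^kq(K)\ge q(K)/e. \tag{18}$$

Define $K_0=K$ and $K_{j+1}=K_j(1+1/k(K_j))$. We have $V\ge K\,\mathbb P(x_1(Z)\ge2K)$ and $\mathbb ES^2\le e^{\sigma^2}K^2$. From the usual lower bound on $\overline\Phi$ we can thus find $J$ with $K_J\ge\mathbb ES^2/V$, such that $J$ and $\log(K_J/K)$ are polynomially bounded. Split $G=\sum_{j\le J}G_j$ as follows.

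- For $j<J$, let $\Delta_j=K_{j+1}-K_j$ and $G_j=\min((S-K_j)_+,\Delta_j)$. Use the rounded stopping set at level $K_j$.
- For $j=J$, let $\Delta_J=K_J$ and $G_J=(S-K_J)_+$. Use the set of all words of length $2$ at level $K_J$.

Let $\hat q_j$ be the total weight of the $j$-th stopping set, and let $U=\sum_j\Delta_j\hat q_j$. Choose $j$ with probability $\Delta_j\hat q_j/U$. Draw $I$ and $X$ from that stopping set as in Section 3.2, and return

$$U\,\frac{G_j(X)}{\Delta_j}\Big(\frac{K_j}{S(X)}\Big)^{|I|}.$$

This value lies in $[0,U]$, and it is unbiased by (6). Finally $\Delta_J\hat q_J=\mathbb ES^2/K_J\le V$. Applying (18) at each level $K_j$, and then (16),

$$U\le e^{3/2}\int_K^\infty q(y)\,dy+V\le CV\sqrt{\log(eR)}.\qquad\Box$$

## 6 Concluding remarks

For a digital option on a lognormal sum with bounded log-variances, the best random drift has relative second moment of order $\sqrt{\log(e/p)}$. This is the order for a single asset, and neither the dimension nor the correlations change it. The poor performance in Proposition 2.1 thus comes from using one drift only, and can be repaired without observing the path.

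Three restrictions should be kept in mind. The weights must be positive and the payoff nondecreasing, so puts and spreads are not covered. The constants grow exponentially with $\sigma^2$. Outside the setting of Theorem 3, we describe the law of the drift explicitly but give no fast way to sample it. Theorem 3 itself is a complexity bound: we have not optimized its exponent or tested it numerically.

## 7 Appendix

We prove Lemma 2.

### 7.1 Pointwise bounds

For a unit vector $u$,

$$\tfrac12\partial_u\rho^2=\nabla S^T\,\nabla^2S\,u+\sum_{i,j}x_ix_jr_{ij}^2\,(a_i\cdot u).$$

In absolute value the first term is at most $\rho^2/2$ and the second at most $\sigma\rho^2$. So $|\nabla\log\rho|\le\sigma+\frac12$.

For $|r|\le\sigma^2$ we have $|1-e^{-r}-r|\le e^{\sigma^2}r^2/2$. Since $\sum_{i,j}x_ix_jr_{ij}=|\nabla S|^2$, this gives $|\Gamma|\le e^{\sigma^2}\rho^2$.

### 7.2 Moments

Put $y_i=w_ie^{a_i\cdot\mu}$, so that $\mathbb E_\mu[x_ix_j]=y_iy_je^{r_{ij}}$. The numbers

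$$b_k=\sum_{i,j}y_iy_jr_{ij}^k=\Big\|\sum_iy_ia_i^{\otimes k}\Big\|^2$$

are nonnegative. Hence

$$\mathbb E_\mu\Gamma=\sum_{i,j}y_iy_j(e^{r_{ij}}-1)=s^2\ge b_1+b_2/2.$$

For $|r|\le\sigma^2$ we have $(r+r^2)e^r\le r+2e^{\sigma^2}r^2$. Together with $|\Gamma|\le e^{\sigma^2}\rho^2$, this gives

$$e^{-\sigma^2}s^2\le\mathbb E_\mu\rho^2\le b_1+2e^{\sigma^2}b_2\le4e^{\sigma^2}s^2.$$

Let $\bar\rho=\exp(\mathbb E_\mu\log\rho)$. By Jensen's inequality and concentration, for every real $t$,

$$\bar\rho^{\,t}\le\mathbb E_\mu\rho^t\le e^{t^2(\sigma+1/2)^2/2}\,\bar\rho^{\,t}.$$

Taking $t=2$ gives $cs\le\bar\rho\le Cs$. Taking $t=4$ and $t=-2$ then gives the two moment bounds of the lemma.

### 7.3 Probabilities

By Cauchy-Schwarz,

$$s^2=\mathbb E_\mu\Gamma\le s^2/2+\big(\mathbb E_\mu\Gamma^2\cdot\gamma_\mu(\Gamma\ge s^2/2)\big)^{1/2}.$$

Since $\mathbb E_\mu\Gamma^2\le Cs^4$, we obtain $\gamma_\mu(\Gamma\ge s^2/2)\ge c$.

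Let $Y=S-m(\mu)$. The Poincaré inequality applied to $Y^2$ gives

$$\mathbb E_\mu Y^4-s^4\le4\,\mathbb E_\mu[Y^2\rho^2]\le\tfrac12\mathbb E_\mu Y^4+8\,\mathbb E_\mu\rho^4.$$

So $\mathbb E_\mu Y^4\le Cs^4$. By Hölder's inequality, $(\mathbb E_\mu|Y|)^2\ge s^6/\mathbb E_\mu Y^4$. As $Y$ is centred, we also have $\mathbb E_\mu|Y|=2\,\mathbb E_\mu Y_+\le2s\,\gamma_\mu(Y\ge0)^{1/2}$. Therefore

$$\gamma_\mu(S\ge m(\mu))\ge\frac{s^4}{4\,\mathbb E_\mu Y^4}\ge c.\qquad\Box$$
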